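\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Dz}{\mathrm{Dim}_\zeta}
\newcommand{\dz}{\mathrm{dim}_\zeta}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}

\title{\bf Zeta-Dimensions of Connected Semigroups\\ in Quadratic Rings}
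\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $A\subseteq\Z^2$ has {\em zeta-dimension}
\[\Dz(A)=\inf\Big\{s\ \Big|\ \sum_{0\neq a\in A}|a|^{-s}<\infty\Big\},\]
and it is {\em boundedly connected} if, for some $r$, any two of its
points are joined within it by steps of length at most $r$.

We ask which zeta-dimensions a boundedly connected set can have if it is
also closed under multiplication, and we answer this for every ring with
identity whose additive group is $\Z^2$. If the discriminant is
nonnegative, the possible values form the set $\{0\}\cup[1,2]$. If it is
negative, as for the Gaussian integers, the only values are $0$, $1$, and
$2$. In particular, a boundedly connected, multiplicatively closed set of
Gaussian integers that has a point off the axes and diagonals has
$N^{2-o(1)}$ elements of modulus at most $N$. The proof combines planar
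topology with a separation theorem for pointwise products, which we obtain
from the large sieve.
\end{abstract}

\section{Introduction}\label{sec:1}

Fractal dimensions vary continuously, but algebraic structure can force
them to be integers. The standard example goes back to Erd\H{o}s and
Volkmann \cite{EV}, who constructed Borel additive subgroups of $\R$ of
every Hausdorff dimension in $[0,1]$ and raised the corresponding question
for subrings. Edgar and Miller \cite{EM} and Bourgain \cite{Bou} showed
that a Borel subring of $\R$ has dimension $0$ or $1$. Edgar and Miller
also showed that a Borel subring of $\C$ has dimension $0$, $1$, or $2$.

In a lattice, the role of fractal dimension is played by
{\em zeta-dimension}, whose theory was developed by Doty, Gu, Lutz,
Mayordomo, and Moser \cite{DGLMM}. Here the ring problem is trivial, since
every additive subgroup is a sublattice. However, two theorems in
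\cite{DGLMM} suggest a version in which closure under addition is replaced
by a much weaker, purely geometric condition. The first says that an
infinite set has zeta-dimension at least $1$ if it is {\em boundedly
connected}, meaning that it can be traversed in steps of bounded length.
The second, due to Staiger \cite{Sta}, says that the zeta-dimension of a
pointwise product of two nonempty sets of positive integers is the larger
of their zeta-dimensions. The Gaussian integers provide a setting in which
both statements hold and neither is degenerate. They contain boundedly
connected sets of every dimension in $[1,2]$, and multiplicatively closed
sets of every dimension in $[0,2]$. Can a set of fractional dimension have
both properties?

We show that it cannot. More generally, we determine the possible
zeta-dimensions of boundedly connected, multiplicatively closed sets in
every ring with identity whose additive group is $\Z^2$. A
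{\em zero-one-two law} holds when the discriminant of the ring is negative.
For every other discriminant, all values in $[1,2]$ occur.

We know of no earlier work on this question. The best known problem that
combines bounded steps with multiplication is the Gaussian moat problem
\cite{GWW}, recently resolved in a preprint of OpenAI \cite{OAI}, which
shows that no infinite set of Gaussian primes is boundedly connected. That
proof builds a periodic sieve obstruction by geometric sampling and
information-theoretic estimates, and we do not use it. Our sets need not
avoid any residue class, and a multiplicatively closed set of fractional
dimension may well contain an infinite path (Example \ref{ex:neither}).
What we rule out is that all its points lie on such paths, with a common
bound on the steps.

Section \ref{sec:2} reviews zeta-dimension and constructs the examples of
fractional dimension for nonnegative discriminants. Section \ref{sec:3}
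turns to negative discriminants. Its main result implies that, if $A$ has
zeta-dimension strictly between $1$ and $2$, then some iterated product
$A*\cdots*A$ cannot be connected without increasing its dimension.
In section \ref{sec:4} we show that a boundedly connected, multiplicatively
closed set either lies on at most six lines or has lower zeta-dimension
greater than $1$, and we deduce the zero-one-two law. The proofs are in the
appendices.

We write $\#A$ for the cardinality of $A$, $\log$ for the base-$2$
logarithm, and $\Log$ for the principal branch of the complex logarithm.
The notation $f\ll g$ means $f=O(g)$.

\section{Zeta-Dimension in Quadratic Rings}\label{sec:2}

Let $A$ be a subset of a lattice in the Euclidean plane. For
$I\subseteq[0,\infty)$ and $s\geq0$, put
\[A_I=\{a\in A\mid |a|\in I\},\qquad
\zeta_A(s)=\sum_{0\neq a\in A}|a|^{-s}.\]
The {\em zeta-dimension} $\Dz(A)$ is the infimum of those $s$ for which
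$\zeta_A(s)$ is finite. By a theorem of Cahen \cite{Cah} (see
\cite[section 3]{DGLMM}), an infinite set $A$ satisfies
\begin{equation}\label{eq:entropy}
\Dz(A)=\limsup_{N\to\infty}\frac{\log\#A_{[1,N]}}{\log N}
=\limsup_{j\to\infty}\frac{\log\#A_{[2^j,2^{j+1})}}{j}.
\end{equation}
Its {\em lower zeta-dimension} is
\[\dz(A)=\liminf_{N\to\infty}\frac{\log\#A_{[1,N]}}{\log N}.\]
Both dimensions are $0$ for finite sets.

An {\em $r$-path} is a finite sequence of points in which consecutive
points are at distance at most $r$. A set is {\em $r$-connected} if any two
of its points are the ends of an $r$-path in the set, and
{\em boundedly connected} if it is $r$-connected for some $r\in\Z^+$.
Bounded connectivity and the two dimensions do not depend on the choice of
norm. A set is {\em $t$-separated} if its distinct points are at distance
at least $t$.

The following is a quantitative form of the connectivity theorem in
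\cite[section 3]{DGLMM}.

\begin{lemma}\label{lm:escape}
Let $C$ be an infinite $r$-connected subset of a lattice, and let $t>0$.
\begin{enumerate}
\item Each $x\in C$ belongs to an $r$-connected subset of $C$ that has at
least $t/r$ points, all at distance less than $t$ from $x$. In particular,
$\dz(C)\geq1$.
\item If $E\subseteq C_{[0,N]}$ is $t$-separated, then
$\#C_{[0,N+t]}\geq \frac{t}{2r}\,\#E$.
\end{enumerate}
\end{lemma}

A {\em quadratic ring} is a ring $R$ with identity whose additive group is
$\Z^2$. Such a ring has the form $\Z[\omega]$, with basis $1,\omega$ and a
relation $\omega^2+b\omega+c=0$. It is determined up to isomorphism by its
{\em discriminant} $\Delta=b^2-4c$. For example, the Gaussian integers have
$\Delta=-4$, and $\Z^2$ with coordinatewise multiplication has $\Delta=1$.
When $\Delta<0$, we regard $R$ as a subring of $\C$ and use the complex
modulus as the norm.

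For $A,B\subseteq R$, let $A*B=\{ab\mid a\in A,\ b\in B\}$, and let
$A^{*n}$ be the pointwise product of $n$ copies of $A$.

\begin{definition}
A {\em semigroup} in $R$ is a nonempty set $S\subseteq R$ with
$S*S\subseteq S$. A {\em connected semigroup} is a semigroup that is
boundedly connected.
\end{definition}

For negative discriminants, an Euler product shows that multiplication
alone never raises dimension. This is a variant of Staiger's theorem.

\begin{observation}\label{ob:euler}
If $\Delta<0$ and $\varnothing\neq A\subseteq R$, then the sets $A^{*n}$
and the semigroup $\bigcup_{n\geq1}A^{*n}$ all have zeta-dimension
$\Dz(A)$.
\end{observation}

\begin{example}\label{ex:neither}
Let $0<\theta<1$ and $A=\{x+iy\in\Z[i]\mid x\geq1,\ |y|\leq x^\theta\}$.
Then $A$ is boundedly connected and $\Dz(A)=1+\theta$. The semigroup that
$A$ generates also has zeta-dimension $1+\theta$. Thus a semigroup of
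fractional dimension can have a boundedly connected subset of the same
dimension.
\end{example}

For nonnegative discriminants, the entire semigroup can be connected.

\begin{theorem}\label{th:flex}
If $\Delta\geq0$, then every $s\in[1,2]$ is the zeta-dimension of a
connected semigroup in $R$.
\end{theorem}

A quadratic ring with $\Delta<0$ is a subring of the full ring of integers
of an imaginary quadratic field. From now on, $\OO\subseteq\C$ denotes such
a ring of integers. We do not assume that it has unique factorization.

\section{Zeta-Dimension and Pointwise Products}\label{sec:3}

By Lemma \ref{lm:escape}, a set is expensive to connect if many of its
points are far apart. The next theorem says that multiplication produces
such points, however tightly the factors are clustered.

\begin{theorem}[separation of products]\label{th:sep}
For each $s\in(1,2)$ there exist $n\in\Z^+$ and $\delta\in(0,1)$ with the
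following property. Fix $c\in(0,1)$, let $K\to\infty$ through an unbounded
set of reals, and let $Y=Y(K)\subseteq\OO_{[cK,K]}$ satisfy
$\#Y=K^{s+o(1)}$. Then $Y^{*n}$ has a $K^\delta$-separated subset of
cardinality $K^{ns+o(1)}$.
\end{theorem}

Gaps in product sets have been studied for sets of integers of positive
density, where the issue is the existence of small gaps \cite{CL,CRR}.
Hanson, Roche-Newton, and Zhelezov \cite{HRZ} studied the cardinalities of
iterated products of a set and of its translates. Theorem \ref{th:sep}
concerns instead the distances between typical products of a sparse set.

To prove it, we show that a typical $x\in Y^{*n}$ has only boundedly many
neighbors $x+h\in Y^{*n}$ with $|h|\leq K^\delta$. A neighbor has a divisor
in one of two families. The first family is so sparse that, by the Chinese
remainder theorem, few $x$ have many neighbors with such divisors. The
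second family is not concentrated on the multiples of any ideal, and for it
we write $x=ab$ and count the divisors of $ab+h$ with the large sieve. Our
treatment of characters of large conductor is the one used in the
Bombieri--Vinogradov theorem for bilinear forms
\cite{BFI}, \cite[chapter 17]{IK}. That theorem assumes equidistribution
to small moduli, which can fail for $Y$. The division into two families
takes the place of this assumption.

Theorem \ref{th:sep} yields the following counterpart to Observation
\ref{ob:euler}.

\begin{corollary}[cost of connecting a product set]\label{co:cost}
Let $A\subseteq\OO$ have zeta-dimension $s\in(1,2)$, and let $n$ and
$\delta$ be as in Theorem \ref{th:sep}. Then every boundedly connected set
$C$ with $A^{*n}\subseteq C\subseteq\OO$ satisfies
\[\Dz(C)\geq s+\frac{\delta}{n}.\]
\end{corollary}

The sets $A=\Z$ and $A=\OO$ show that there need be no gain at either
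endpoint of the interval $(1,2)$.

\section{Zeta-Dimension and Connected Semigroups}\label{sec:4}

Corollary \ref{co:cost} already implies that no connected semigroup in
$\OO$ has zeta-dimension strictly between $1$ and $2$. We now determine
when each of the two values occurs, and we show that the lower
zeta-dimension has the same value.

Call $z\in\OO$ {\em axial} if $z^j$ is real for some $j\in\Z^+$. A nonzero
$z$ is axial exactly when $z/\bar z$ is a root of unity, so the axial
elements lie on at most six lines through the origin. In $\Z[i]$ they are
the points on the two axes and the two diagonals.

\begin{lemma}\label{lm:start}
If a connected semigroup $S\subseteq\OO$ has an element that is not axial,
then $\dz(S)>1$.
\end{lemma}

The proof is geometric. In logarithmic coordinates, the product of two
paths is a sum of two curves, and such a sum has substantial area unless
the curves are nearly straight and parallel. A connected semigroup of lower
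dimension $1$ must therefore follow logarithmic spirals very closely. We
then use the principle, familiar from Jarn\'{\i}k's work on lattice points
on curves \cite{Jar}, that three lattice points spanning a sufficiently
small area are collinear. This forces the spirals to be rays of small
height, on which high powers of a nonaxial element cannot lie.

Lemma \ref{lm:start} and Theorem \ref{th:sep} together give our main
result.

\begin{theorem}[zero-one-two law]\label{th:main}
If $S$ is a connected semigroup in a quadratic ring of negative
discriminant, then
\[\dz(S)=\Dz(S)=
\begin{cases}
0&\text{if $S$ is finite,}\\
1&\text{if $S$ is infinite and all its elements are axial,}\\
2&\text{otherwise.}
\end{cases}\]
\end{theorem}

\begin{example}
The Gaussian integer $2+i$ is not axial. Hence every connected semigroup
$S\subseteq\Z[i]$ that contains it satisfies $\#S_{[1,N]}=N^{2-o(1)}$,
however large the permitted step length is.
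\end{example}

\begin{remark}
The connectivity of $S$ enters the proofs only through Lemma
\ref{lm:escape}, which needs only that each point lie in some infinite
$r$-connected subset. Consequently, if a semigroup $S\subseteq\OO$ has a
nonaxial element and $\dz(S)<2$, then for every $r$ some nonempty finite
subset of $S$ is at distance greater than $r$ from the rest of $S$.
\end{remark}

Combining the two cases answers the question of section \ref{sec:1}.

\begin{corollary}\label{co:spectrum}
The set of zeta-dimensions of connected semigroups in a quadratic ring of
discriminant $\Delta$ is $\{0,1,2\}$ if $\Delta<0$, and $\{0\}\cup[1,2]$ if
$\Delta\geq0$.
\end{corollary}

We leave two questions open. Must a connected semigroup in $\OO$ with a
nonaxial element have positive lower density? Our use of the divisor bound
loses factors of $N^{o(1)}$, so the present argument cannot decide this.
And does every connected semigroup of integer quaternions have
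zeta-dimension $0$, $1$, $2$, or $4$? The norm is multiplicative there too,
but our proofs rely on commutativity.

\small
\normalsize
\newpage
\appendix

\section{Appendix -- Zeta-Dimension in Quadratic Rings}

\begin{proof}[Proof of Lemma \ref{lm:escape}]
The set $C$ is unbounded, so it contains an $r$-path $x=p_0,p_1,\dots$ of
distinct points that reaches distance at least $t$ from $x$. Let $p_l$ be
the first point to do so. Then $l\geq t/r$, and $\{p_0,\dots,p_{l-1}\}$ is
the set required in part 1. For part 2, apply part 1 with radius $t/2$ at
each point of $E$. The resulting sets are disjoint.
\end{proof}

\begin{proof}[Proof of Observation \ref{ob:euler}]
We may assume that $A\neq\{0\}$. Each of the sets in question contains a
dilate of $A$ by a nonzero factor and is contained in
$S=\bigcup_nA^{*n}$. A nonzero element of $R$ is either one of at most six
units or has modulus at least $\sqrt2$. Hence, for $s>0$,
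\[\zeta_S(s)\leq6\prod_{a\in A,\ |a|>1}(1-|a|^{-s})^{-1},\]
and the product converges whenever $\zeta_A(s)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flex}]
For $s=1$, take the subring $\Z$. Let $s=1+\theta$, where $0<\theta\leq1$.

Suppose first that $\Delta>0$. The two real roots of the polynomial
defining $\omega$ embed $R$ as a lattice in $\R^2$, with coordinatewise
multiplication. The region
\[\Omega=\{(x,y)\mid x\geq1,\ |y|\leq x^\theta\}\]
is closed under multiplication and contains $(1,1)$, so $S=R\cap\Omega$ is
a semigroup. The part of $\Omega$ with $x\leq N$ has area of order
$N^{1+\theta}$ and perimeter $O(N)$. Thus $\Dz(S)=1+\theta$.

Choose $t$ so that every closed disc of radius $t$ meets $R$. If
$(x,y)\in\Omega$ and $x^\theta\geq t$, there is a $y'$ with $|y'-y|\leq t$
and $|y'|\leq x^\theta-t$, and the disc of radius $t$ about $(x+t,y')$ lies
in $\Omega$. The remaining part of $\Omega$ is bounded. Hence all points of
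$\Omega$ are within a fixed distance of $S$. Since $\Omega$ is path
connected, $S$ is boundedly connected.

Now suppose that $\Delta=0$. After adding an integer to $\omega$, we have
$\omega^2=0$. There are subsets of $\Z^+$ of every zeta-dimension in
$[0,1]$, so Observation \ref{ob:euler}, applied inside $\Z[i]$, gives a
semigroup $X\subseteq\Z^+$ with $1\in X$ and $\Dz(X)=\theta$. Write $p(w)$
for the largest prime factor of $w\in\Z^+$, with $p(1)=1$, and define
\begin{align*}
g(x)&=\min\{2^{p(w)}\mid x=uw,\ u\in X,\ w\in\Z^+\},\\
S&=\{x+y\omega\mid x,y\in\Z^+,\ y\geq xg(x)\}.
\end{align*}
When elements of $S$ are multiplied, the coordinates $x$ multiply and the
ratios $y/x$ add. Since $g(xx')\leq\max\{g(x),g(x')\}$, the set $S$ is a
semigroup. It consists of one upward half-line of lattice points over each
$x\in\Z^+$, so it is boundedly connected.

Measure size by $\max\{|x|,|y|\}$. Since $g=2$ on $X$, the set $S$ contains
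every $x+y\omega$ with $x\in X_{[1,N/4]}$ and $N/2\leq y\leq N$. This gives
$\Dz(S)\geq1+\theta$. Conversely, if $x+y\omega\in S_{[1,N]}$, then $x=uw$
with $u\in X_{[1,N]}$, $w\leq N$, and $p(w)\leq\log N$. For each
$\epsilon>0$, the number of such $w$ is at most
\[N^\epsilon\prod_{p\leq\log N}(1-p^{-\epsilon})^{-1}=N^{\epsilon+o(1)},\]
because the product is over $o(\log N)$ primes. Hence
$\#S_{[1,N]}\leq N^{1+o(1)}\,\#X_{[1,N]}$, and $\Dz(S)\leq1+\theta$.
\end{proof}

\section{Appendix -- Zeta-Dimension and Pointwise Products}

Gothic letters denote nonzero ideals of $\OO$. We write $|\fd|$ for the
square root of the index of $\fd$ in $\OO$. This is multiplicative and
agrees with the modulus on principal ideals, so distinct elements of a
residue class modulo $\fd$ are at distance at least $|\fd|$. Let
$\tau(\fd)$ be the number of ideal divisors of $\fd$, let
$\varphi(\fd)=\#(\OO/\fd)^\times$, and let $\mu$ be the M\"obius function
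on ideals. We use the standard facts that there are $O(D^2)$ ideals with
$|\fd|\leq D$ and that, for each $\epsilon>0$,
\[\tau(\fd)\ll_\epsilon|\fd|^\epsilon,\qquad
|\fd|^{2-\epsilon}\ll_\epsilon\varphi(\fd)\leq|\fd|^2.\]
Since $\OO$ has finitely many units, a nonzero $x\in\OO$ is also divisible
by only $O_\epsilon(|x|^\epsilon)$ elements. We refer to this and the
estimate for $\tau$ as the {\em divisor bound}. Implied constants may
depend on $\OO$.

A character modulo $\fd$ is a character of $(\OO/\fd)^\times$, extended by
zero to elements not coprime to $\fd$. A starred sum is over primitive
characters, that is, those not induced from a proper divisor of $\fd$.

\begin{theorem}[large sieve, multiplicative form -- Huxley \cite{Hux}]
\label{th:ls}
For all $D,X\geq1$ and all complex numbers $c_a$ indexed by
$a\in\OO_{[0,X]}$,
\[\sum_{|\fd|\leq D}\frac{|\fd|^2}{\varphi(\fd)}
\sideset{}{^*}\sum_{\chi\bmod\fd}\Big|\sum_ac_a\chi(a)\Big|^2
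\ll(D^4+X^2)\sum_a|c_a|^2.\]
\end{theorem}

As over $\Z$, this form follows from the additive inequality by Gauss sums.

\begin{proof}[Proof of Theorem \ref{th:sep}]
Define
\[\rho=\frac{(s-1)(2-s)}{8},\quad m=\lceil1/\rho\rceil,\quad n=4m,\quad
k=\lceil2n/\rho\rceil,\quad\delta=\frac1{k^2+k}.\]
Then $\rho\leq s-1$ and $2\delta\leq\rho^2\leq(s-1)\rho<1$. Put
\[Q=K^m,\qquad H=K^\delta,\qquad P=Y^{*n}.\]
We assume that $K$ is large. All $o(1)$ terms below are uniform in the
ideals and elements under consideration. By the divisor bound,
\begin{equation}\label{eq:P}
\#P=K^{ns+o(1)}.
\end{equation}

Call an ideal $\fd$ {\em exceptional} if at least one of the following
holds.
\begin{enumerate}
\item[(i)] $\fd$ divides at least $K^\rho(K/|\fd|)^s$ elements of $Y$.
\item[(ii)] $K^\rho\leq|\fd|\leq K$, and there is an $h\in\OO_{[1,H]}$ that
is divisible by every prime factor of $\fd$.
\end{enumerate}
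An ideal of type (i) divides an element of $Y$ and satisfies
$|\fd|^s\geq K^{s+\rho}/\#Y=K^{\rho+o(1)}$. Since $s<2$, every exceptional
ideal therefore satisfies
\begin{equation}\label{eq:size}
K^{\rho/2}\leq|\fd|\leq K.
\end{equation}

The sum of $|\fd|^{-s}$ over the ideals of type (i) is at most
$K^{-s-\rho}\sum_{y\in Y}\tau(y)\leq K^{-\rho+o(1)}$. For a given $h$ and
any fixed $\epsilon>0$, the number of ideals of type (ii) is at most
\[K^\epsilon\prod_{\fp\mid h}(1-|\fp|^{-\epsilon})^{-1}
\leq K^\epsilon\tau(h)^{O_\epsilon(1)}\leq K^{\epsilon+o(1)}.\]
The sum of $|\fd|^{-s}$ over all ideals of type (ii) is thus at most
$H^2K^{-s\rho+o(1)}\leq K^{-\rho+o(1)}$. Altogether,
\begin{equation}\label{eq:zeta}
\sum_{\fd\text{ exceptional}}|\fd|^{-s}\leq K^{-\rho+o(1)}.
\end{equation}

\begin{claim}\label{cl:crt}
There are at most $K^{ns-1+o(1)}$ points $x\in\OO_{[0,K^n]}$ such that $k$
or more elements of $\OO$ within distance $H$ of $x$ have an exceptional
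divisor.
\end{claim}

Given such an $x$, choose distinct $h_1,\dots,h_k\in\OO_{[0,H]}$ and
exceptional ideals $\fd_j\mid x+h_j$. Let $t$ be least such that
$|\fd_1\cdots\fd_t|\geq K^n$. By \eqref{eq:size} and the choice of $k$,
such a $t$ exists, and
\[n\leq t\leq k,\qquad K^n\leq|\fd_1\cdots\fd_t|\leq K^{n+1}.\]
Fix $t$. By \eqref{eq:zeta}, the number of possible tuples
$(\fd_1,\dots,\fd_t)$ is at most
\[K^{(n+1)s}\Big(\sum_{\fd\text{ exceptional}}|\fd|^{-s}\Big)^t
\leq K^{ns+s-t\rho+o(1)}\leq K^{ns-2+o(1)},\]
since $t\rho\geq n\rho\geq4$. There are $O(H^{2t})$ choices of
$(h_1,\dots,h_t)$. These data determine $x$ modulo the least common
multiple $\fl$ of $\fd_1,\dots,\fd_t$.

For $i\neq j$, the ideal $\gcd(\fd_i,\fd_j)$ divides $h_i-h_j\neq0$, so
$|\gcd(\fd_i,\fd_j)|\leq2H$. Comparing exponents at each prime shows that
$\fd_1\cdots\fd_t$ divides $\fl\prod_{i<j}\gcd(\fd_i,\fd_j)$. Hence
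\[|\fl|\geq K^n(2H)^{-t(t-1)/2},\]
and a class modulo $\fl$ has $O(H^{t(t-1)})$ elements in $\OO_{[0,K^n]}$.
Since $H^{2t+t(t-1)}\leq H^{k^2+k}=K$, summing over $t$ proves Claim
\ref{cl:crt}.

\medskip
Let $Y_0$ be the set of elements of $Y$ with no exceptional divisor, and
let $W=Y_0^{*m}$. These sets may be empty. By (i), each ideal $\fd$ divides
at most $K^\rho(K/|\fd|)^s$ elements of $Y_0$. If $\ff\mid y_1\cdots y_m$,
then $\ff=\fd_1\cdots\fd_m$ for some ideals $\fd_j\mid y_j$, and $\ff$ has
at most $\tau(\ff)^m$ factorizations into $m$ ideals. Therefore
\begin{equation}\label{eq:spread}
\#\{w\in W\mid \ff\text{ divides }w\}\leq Q^{\rho+o(1)}(Q/|\ff|)^s
\qquad(|\ff|\leq Q).
\end{equation}

\begin{claim}\label{cl:sieve}
For each $h\in\OO_{[1,H]}$, there are at most $K^{ns-1+o(1)}$ points
$x\in P$ such that $x+h$ is divisible by an element of $W$.
\end{claim}

For each $w\in W$, take the largest ideal divisor of $w$ that is coprime to
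$h$, and let $\mathcal M$ be the set of ideals so obtained. By (ii), if
$y\in Y_0$, then the part $\fd$ of $y$ composed of primes dividing $h$ has
$|\fd|<K^\rho$. Thus
\begin{equation}\label{eq:moduli}
c^mQ^{1-\rho}\leq|\fm|\leq Q\qquad(\fm\in\mathcal M).
\end{equation}
The right-hand side of \eqref{eq:spread} also bounds the number of
$\fm\in\mathcal M$ divisible by $\ff$.

Let $B=Y^{*2m}$. Then $P=B*B$, $B\subseteq\OO_{[1,Q^2]}$, and
$\#B\leq Q^{2s+o(1)}$. Let $T$ be the number of triples
$(a,b,\fm)\in B\times B\times\mathcal M$ with $\fm\mid ab+h$. Since
$Q^{4s}=K^{ns}$ and $Q^\rho\geq K$, it suffices to prove that
\begin{equation}\label{eq:T}
T\leq Q^{4s-\rho+o(1)}.
\end{equation}
Each $\fm$ is coprime to $h$, so orthogonality of characters gives
\[T=\sum_{\fm\in\mathcal M}\frac1{\varphi(\fm)}\sum_{\fd\mid\fm}\
\sideset{}{^*}\sum_{\chi\bmod\fd}\overline{\chi(-h)}
\Bigg(\sum_{\substack{a\in B\\(a,\fm)=1}}\chi(a)\Bigg)^2.\]
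Put $D_0=Q^{(3-s)/2}$, and write $T=T_1+T_2$, where $T_1$ contains the
terms with $|\fd|>D_0$ and $T_2$ contains the others.

In $T_1$, write $\fm=\fd\fe$. Then
$\varphi(\fm)\geq\varphi(\fd)\varphi(\fe)$, and the condition $(a,\fm)=1$
can be replaced by $(a,\fe)=1$, because $\chi(a)=0$ unless $(a,\fd)=1$.
Take absolute values and drop the condition $\fd\fe\in\mathcal M$. For fixed
$\fe$ and $D_0\leq D\leq Q$, Theorem \ref{th:ls} with $X=Q^2$ gives
\[\sum_{D<|\fd|\leq2D}\frac1{\varphi(\fd)}
\sideset{}{^*}\sum_{\chi\bmod\fd}
\Bigg|\sum_{\substack{a\in B\\(a,\fe)=1}}\chi(a)\Bigg|^2
\ll\frac{D^4+Q^4}{D^2}\,\#B\ll Q^{1+s}\,\#B.\]
There are $O(\log Q)$ dyadic ranges, and
$\sum_{|\fe|\leq Q}1/\varphi(\fe)\leq Q^{o(1)}$. Hence
\[|T_1|\leq Q^{3s+1+o(1)}\leq Q^{4s-\rho+o(1)}.\]

For $T_2$ we expand the square. If $abh$ is coprime to $\fd$, then
orthogonality and M\"obius inversion give
\[\sideset{}{^*}\sum_{\chi\bmod\fd}\chi(ab)\overline{\chi(-h)}
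=\sum_{\ff\mid\fd,\ \ff\mid ab+h}\mu(\fd/\ff)\varphi(\ff).\]
It follows that
\[|T_2|\leq\sum_{a,b\in B}\
\sum_{\substack{\ff\mid ab+h\\|\ff|\leq D_0}}\varphi(\ff)
\sum_{\substack{\fm\in\mathcal M\\\ff\mid\fm}}
\frac{\tau(\fm)}{\varphi(\fm)}.\]
By \eqref{eq:spread} and \eqref{eq:moduli}, the term belonging to each
$\ff$ is at most
\[|\ff|^2\cdot Q^{\rho}(Q/|\ff|)^s\cdot Q^{-2+2\rho+o(1)}
=Q^{3\rho+o(1)}(|\ff|/Q)^{2-s}\leq Q^{-\rho+o(1)},\]
where we used $(D_0/Q)^{2-s}=Q^{-4\rho}$. Also $ab+h\neq0$, since
$|ab|\geq(cK)^n>H$. The divisor bound now gives
$|T_2|\leq(\#B)^2Q^{-\rho+o(1)}$. This proves \eqref{eq:T} and Claim
\ref{cl:sieve}.

\medskip
Remove from $P$ the points counted in Claim \ref{cl:crt} and, for every
$h\in\OO_{[1,H]}$, those counted in Claim \ref{cl:sieve}. At most
$K^{ns-1+2\delta+o(1)}$ points are removed, so by \eqref{eq:P} at least
half of $P$ remains.

Let $x$ be a remaining point, and let $x'=y_1\cdots y_n$, with $y_j\in Y$,
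be another point of $P$ within distance $H$ of $x$. Then $x'$ has no
divisor in $W$, so one of $y_1,\dots,y_m$ is outside $Y_0$. Thus $x'$ has
an exceptional divisor, and there are fewer than $k$ such points $x'$.
Greedy selection among the remaining points gives an $H$-separated set of
cardinality at least $\#P/(2k)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:cost}]
By \eqref{eq:entropy}, the sets $Y=A_{[K/2,K)}$ have cardinality
$K^{s+o(1)}$ along some unbounded sequence of $K$. Theorem \ref{th:sep} and
part 2 of Lemma \ref{lm:escape} give
$\#C_{[0,2K^n]}\geq K^{ns+\delta-o(1)}$ along that sequence.
\end{proof}

\section{Appendix -- Zeta-Dimension and Connected Semigroups}

For $u,v\in\C$, write $[u,v]=\im(u\bar v)$. This is an alternating real
bilinear form, and $|[u,v]|$ is the area of the parallelogram spanned by
$u$ and $v$. We begin with a standard degree argument.

\begin{lemma}\label{lm:area}
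Let $\gamma_1,\gamma_2:[0,1]\to\C$ be continuous, with $\gamma_j(0)=0$ and
$\gamma_j(1)=u_j$. Then the set
$G=\{\gamma_1(t_1)+\gamma_2(t_2)\mid t_1,t_2\in[0,1]\}$ has area at least
$|[u_1,u_2]|$.
\end{lemma}

\begin{proof}
We may assume that $[u_1,u_2]\neq0$. Let $\Lambda=\Z u_1+\Z u_2$. The
formula $\gamma_1(t_1)+\gamma_2(t_2)$ defines a continuous map
$\R^2/\Z^2\to\C/\Lambda$. Straightening the two curves with their endpoints
fixed gives a homotopy to the homeomorphism
$(t_1,t_2)\mapsto t_1u_1+t_2u_2$. The map therefore has nonzero degree and
is onto. So the compact set $G$ projects onto $\C/\Lambda$, which has area
$|[u_1,u_2]|$.
\end{proof}

In the rest of this appendix, $F(N)=\#S_{[0,N]}$.

\begin{lemma}\label{lm:flat}
Let $S\subseteq\OO$ be an infinite $r$-connected semigroup. Let
$T\subseteq S$ be $r$-connected, let $p,p_1,p_2\in T$ with $p\neq0$, and
suppose that $T$ lies in the closed disc of radius $|p|/2$ about $p$. Then
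\[\big|[\Log(p_1/p),\Log(p_2/p)]\big|\ll_r\frac{F(4|p|^2)}{|p|^3}.\]
\end{lemma}

\begin{proof}
Join $p$ to $p_1$ and to $p_2$ by polygonal curves with vertices in $T$ and
edges of length at most $r$. These stay in the disc. Let
$\gamma_1,\gamma_2$ be their images under $x\mapsto\Log(x/p)$, and define
$G$ as in Lemma \ref{lm:area}. On the disc this map has Lipschitz constant
at most $2/|p|$ and imaginary part in $[-\pi/6,\pi/6]$. So every point of
$G$ is within $4r/|p|$ of $\Log(x/p^2)$ for some $x\in T*T$.

Let $E$ be a maximal $|p|$-separated subset of $T*T$. The numbers $x/p^2$
with $x\in T*T$ have real part at least $1/8$, and $\Log$ has Lipschitz
constant at most $8$ on that half-plane. Hence $G$ is covered by $\#E$
discs of radius $(4r+8)/|p|$, and its area is $O_r(\#E/|p|^2)$. On the
other hand, $E\subseteq S_{[0,9|p|^2/4]}$, so Lemma \ref{lm:escape} gives
$\#E\leq2rF(4|p|^2)/|p|$. Now apply Lemma \ref{lm:area}.
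\end{proof}

For nonzero $x,y\in\C$, let $\angle(x,y)\in[0,\pi/2]$ be the angle between
the lines $\R x$ and $\R y$. A nonreal element of $\OO$ has imaginary part
at least $1/2$ in absolute value. Thus, for nonzero $x,y\in\OO$,
\begin{equation}\label{eq:gap}
\angle(x,y)=0\qquad\text{or}\qquad\angle(x,y)\geq\frac1{2|x||y|}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:start}]
Let $S$ be $r$-connected, and fix a nonaxial $z\in S$. The units of $\OO$
are roots of unity, so $|z|>1$ and $S$ is infinite. Suppose that
$\dz(S)\leq1$. Then, as $M\to\infty$ along a suitable sequence,
\begin{equation}\label{eq:thin}
F(100M^2)\leq M^{2+o(1)}.
\end{equation}
Products of two elements of $S_{[1,10M]}$ lie in $S_{[1,100M^2]}$, so the
divisor bound also gives
\begin{equation}\label{eq:thin2}
F(10M)\leq M^{1+o(1)}.
\end{equation}
All asymptotic statements below refer to this sequence.

\begin{claim}\label{cl:ray}
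If $a\in S$ and $M^{1/10}\leq|a|\leq M^{1/4}$, then there is a nonzero
$v\in\OO$ with
\[|v|\leq M^{o(1)}\qquad\text{and}\qquad
\angle(a,v)\leq|a|^{-1}M^{o(1)}.\]
\end{claim}

Choose a power $b$ of $z$ with $M/|z|<|ab|\leq M$. Let $L$ be the least
integer with
\[L\cdot\frac{M}{10r|z|}>2F(10M).\]
By \eqref{eq:thin2}, $L\leq M^{o(1)}$. Lemma \ref{lm:escape} provides
distinct points $a_1,\dots,a_L\in S$ within distance $rL$ of $a$. For each
$j$, it also provides an $r$-connected set $T_j\subseteq S$ that contains
$a_jb$, lies within distance $|ab|/10$ of $a_jb$, and has at least
$M/(10r|z|)$ points.

For large $M$, all the $T_j$ lie in $S_{[4|ab|/5,\,2M]}$. By the choice of
$L$, some point $p$ belongs to three of them, which we renumber as
$T_1,T_2,T_3$. Their union is $r$-connected and lies within distance
$|ab|/5\leq|p|/2$ of $p$. Put $\lambda_j=\Log(a_jb/p)$ for $j=1,2,3$. Lemma
\ref{lm:flat} and \eqref{eq:thin} give
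$|[\lambda_i,\lambda_j]|\leq M^{-1+o(1)}$, and so
\begin{equation}\label{eq:triangle}
\big|[\lambda_2-\lambda_1,\lambda_3-\lambda_1]\big|\leq M^{-1+o(1)}.
\end{equation}

Let $h=a_2-a_1$ and $h'=a_3-a_1$. These are distinct nonzero elements of
$\OO$ of modulus at most $M^{o(1)}$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}
=\frac{\Log(1+h/a_1)}{\Log(1+h'/a_1)}
=\frac h{h'}\Big(1+\frac{h'-h}{2a}\Big)+O\big(|a|^{-2}M^{o(1)}\big).
\end{equation}
Since $|\lambda_3-\lambda_1|\gg1/|a|$, inequality \eqref{eq:triangle} shows
that the imaginary part of the left-hand side has absolute value at most
$|a|^2M^{-1+o(1)}\leq|a|^{-2}M^{o(1)}$.

It follows first that $|\im(h/h')|\leq|a|^{-1}M^{o(1)}$. By
\eqref{eq:gap}, the ratio $h/h'$ is therefore real for large $M$. Taking
imaginary parts in \eqref{eq:taylor} once more, we obtain
\[\Big|\im\frac{h'-h}{a}\Big|\leq|a|^{-2}M^{o(1)}.\]
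Thus $v=h'-h$ has the properties required in Claim \ref{cl:ray}.

\medskip
Now choose $j$ so that $a=z^j$ satisfies $M^{1/8}/|z|<|a|\leq M^{1/8}$.
Applying the claim to $a$ and to $a^2$ gives nonzero $v,v'\in\OO$ of
modulus at most $M^{o(1)}$ with
\[\angle(a,v)\leq|a|^{-1}M^{o(1)},\qquad
\angle(a^2,v')\leq|a|^{-2}M^{o(1)}.\]
Then $\angle(v^2,v')\leq|a|^{-1}M^{o(1)}$, so $\angle(v^2,v')=0$ by
\eqref{eq:gap}. This improves the first estimate to
\[2\angle(a,v)=\angle(a^2,v^2)=\angle(a^2,v')\leq|a|^{-2}M^{o(1)}.\]
Using \eqref{eq:gap} again, we find that $\angle(a,v)=0$ for large $M$.
That is,
\[v/\bar v=(z/\bar z)^j.\]
Because $z$ is not axial, $z/\bar z$ is not a unit of $\OO$, so some prime
ideal $\fp$ occurs in it with nonzero exponent. Hence $\fp^j$ divides $v$
or $\bar v$, and $|v|^2\geq2^j$. Since $j\gg\log M$, this contradicts
$|v|\leq M^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
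Regard $S$ as a subset of $\OO$. The finite case is immediate. If $S$ is
infinite and all its elements are axial, then $S$ lies on finitely many
lines, so $\Dz(S)\leq1$. Lemma \ref{lm:escape} gives $\dz(S)\geq1$.

Otherwise, fix a nonaxial $z\in S$ and let $s=\dz(S)$. By Lemma
\ref{lm:start}, $s>1$. Suppose that $s<2$, and take $n$ and $\delta$ from
Theorem \ref{th:sep}. As $K\to\infty$ through all reals, we have
$F(K)\geq K^{s-o(1)}$. Hence there is an $L\in[1,K]$ with
$\#S_{[L/2,L]}\geq K^{s-o(1)}$. Multiply $S_{[L/2,L]}$ by $z^j$, where
$j\geq0$ and $K/|z|<L|z|^j\leq K$, and discard points if necessary. This
produces a set
\[Y\subseteq S_{[K/(2|z|),\,K]}\qquad\text{with}\qquad\#Y=K^{s+o(1)}.\]
Since $Y^{*n}\subseteq S$, Theorem \ref{th:sep} and Lemma \ref{lm:escape}
give
\[F(2K^n)\geq K^{ns+\delta-o(1)}.\]
This holds as $K\to\infty$ through all reals, so $\dz(S)\geq s+\delta/n$, a
contradiction. Therefore $\dz(S)=\Dz(S)=2$.
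\end{proof}

\begin{proof}[Proof of Corollary \ref{co:spectrum}]
The connected semigroups $\{1\}$, $\Z$, and $R$ have zeta-dimensions $0$,
$1$, and $2$. Lemma \ref{lm:escape} excludes values in $(0,1)$. The values
in $(1,2)$ are excluded by Theorem \ref{th:main} when $\Delta<0$, and they
are attained by Theorem \ref{th:flex} when $\Delta\geq0$.
\end{proof}

\end{document}
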